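# Depth versus Width for Deep Neural Networks with Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\beta$-mixing, deep-and-wide networks, very deep narrow networks, and convolutional networks with unrestricted weights all estimate a Hölder function at nearly the minimax rate (Brown, 2024). This paper asks whether these architectures remain interchangeable under $\alpha$-mixing, and shows that they do not. Suppose the data are possibly nonstationary with $\alpha(j)\le\exp(-j^\gamma)$ for some $0<\gamma<1$, and the regression function has smoothness $p$ in $d$ variables. Least squares over ReLU networks attains the minimax exponent $2p/(2p+d)$ if and only if the width is $n^{d/(4p+2d)+o(1)}$ and the depth is $n^{o(1)}$. Networks of logarithmic depth lose only logarithmic factors, in mean, logistic, and quantile regression. Fixed-width and convolutional networks lose a power of $n$ however their depth is tuned, even for strictly stationary data. Rounding the covariates restores the minimax exponent for these architectures.

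## 1 Introduction

A forecaster who fits a deep neural network (DNN) must decide how to divide its size between depth $L$ and width $H$. Existing theory suggests that the division hardly matters. Up to logarithms, both the approximation error and the pseudo-dimension depend only on the product $HL$ (Bartlett et al., 2019; Yang, 2024). Kohler and Langer (2021) accordingly obtain the rate of Stone (1982), up to logarithms, for both deep-and-wide and very deep narrow networks under independent sampling. Building on Farrell et al. (2021), Brown (2024) proves the same for nonstationary $\beta$-mixing data, for fully connected networks (FCDNNs) and convolutional networks (CDNNs) with unrestricted weights. He notes that it is unclear which growth regime should be preferred.

Much of time-series econometrics uses the weaker condition of $\alpha$-mixing, under which blocks cannot be coupled with independent copies. When $\alpha(j)\le\exp(-j^\gamma)$ with $\gamma<1$, the standard arguments for empirical risk minimization lose a power of $n$. Modha and Masry (1996) and Steinwart and Christmann (2009) replace $n$ by the effective sample size $n^{\gamma/(1+\gamma)}$. The inequality of Merlevède et al. (2011), applied to $e^K$ functions, gives a term $K^{1/\gamma}/n$ in place of $K/n$. DNN results that allow $\alpha$-mixing, such as Ma and Safikhani (2022) and Kengne and Wade (2025), also restrict the weights. These upper bounds do not say whether the loss is real or whether it depends on the architecture.

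This paper shows that the loss is avoided by networks of small depth and is real for very deep ones. A network of depth $L$ can read about $L$ binary digits of its input. Under $\alpha$-mixing, those digits are only guaranteed to be nearly independent of the past at lags where $\alpha(j)$ has fallen to about $e^{-L}$.

First, Theorem 1 gives error bounds for general sieve estimators under $\alpha$-mixing. The bounds separate the complexity of a sieve from the resolution at which it reads the covariates. Only the resolution interacts with the mixing rate.

Next, Theorems 2 and 3 show that, up to logarithms, the worst-case estimation error of an FCDNN lies between
$$\frac{H^2L^{1+1/\gamma}}{n}\qquad\text{and}\qquad\frac{H^2L^{2+1/\gamma}}{n},$$
whenever these are below one. Under $\beta$-mixing with the same decay, the bound is $H^2L^2/n$. Theorem 4, the main result, deduces exactly which architectures attain the minimax exponent.

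Finally, Corollary 2 shows that Brown's fixed-width FCDNNs and CDNNs are polynomially suboptimal for every $\gamma<1$. At the depth that is optimal under $\beta$-mixing, they are not even uniformly consistent when $\gamma<d/(4p+d)$.

Section 2 treats general sieves, Section 3 treats FCDNNs, and Section 4 treats fixed-width networks and CDNNs. Section 5 concludes. All proofs are in the appendices.

**Notation.** For data $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^d$, write $P_ng=n^{-1}\sum_{t\le n}g(Z_t)$ and $\bar Pg=n^{-1}\sum_{t\le n}\int g\,dP_{Z_t}$. The empirical and theoretical norms are given by $\|f\|_n^2=P_nf^2$ and $\|f\|^2=\bar Pf^2$. Signs take values in $\{-1,0,1\}$, $\sigma(x)=\max\{x,0\}$, and $\mathbb F_q$ is the field with $q$ elements. The positive constants $c,C$ may change between occurrences and never depend on $n$, $H$, or $L$.

## 2 General results for sieve estimators under $\alpha$-mixing

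### 2.1 Estimation setting

Fix $B\ge2$ and let $n\geq2$. The target $f_0$ and all members of the sieve $\mathcal F$ map $\mathbb R^d$ into $[-B,B]$. Given a loss $\ell$, let $Q_n(f)=n^{-1}\sum_{t\le n}\ell(Y_t,f(X_t))$. An *approximate sieve estimator* is any $\hat f\in\mathcal F$ with
$$Q_n(\hat f)\le\inf_{f\in\mathcal F}Q_n(f)+\theta_n.\tag{1}$$
Estimators are taken to be measurable; see Brown (2024, Appendix A).

**Definition 1 ($\alpha$-mixing).** The coefficient $\alpha(j)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $k\in\mathbb N$, events $A$ determined by $\{Z_t\}_{t\le k}$, and events $A'$ determined by $\{Z_t\}_{t\ge k+j}$.

**Assumption 1.** $\alpha(j)\le e^{-\psi(j)}$ for all $j$, where $\psi:\mathbb N\to(0,\infty)$ is nondecreasing and unbounded and $\psi(j)/j$ is nonincreasing.

Define
$$\tau(u)=\min\{j\in\mathbb N:\psi(j)\ge u\},$$
the lag at which the bound on $\alpha$ reaches $e^{-u}$. In the leading case $\psi(j)=j^\gamma$, this is $\tau(u)=\lceil u^{1/\gamma}\rceil$. Stationarity is not assumed.

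### 2.2 Nonasymptotic error bounds

Let $g_f(y,x)=\ell(y,f(x))-\ell(y,f_0(x))$.

**Condition 1 (Lipschitz loss and curvature).** There are constants $M,c_1,c_2>0$ such that $\ell(y,\cdot)$ is $M$-Lipschitz on $[-B,B]$ for every possible outcome $y$, and
$$c_1\|f-f_0\|^2\le\bar Pg_f\le c_2\|f-f_0\|^2\quad\text{for all }f\in\mathcal F.$$

This holds for least squares with bounded outcomes and for logistic regression. It holds for quantile regression if the conditional density is bounded above and away from zero within distance $2B$ of $f_0$. See Brown (2024, Appendix C).

Let $\mathcal V=\{-B+2Bk/n:k=0,\dots,n\}$.

**Condition 2 (Resolution and complexity).** There are a partition of $\mathbb R^d$ into at most $N$ measurable cells and a family of at most $e^K$ pairs of functions $f^-\le f^+$, where $K\ge1$, such that:

1. each $f^\pm$ is constant on every cell and takes values in $\mathcal V$;
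2. $\bar P(f^+-f^-)\le6B/n$ for every pair;
3. every $f\in\mathcal F$ satisfies $f^-\le f\le f^+$ for some pair.

This is a bracketing condition in which all brackets share one partition.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. There is $C$, depending only on $B,M,c_1,c_2$, such that the following holds for all $a\in\mathbb N$ and $\delta>0$. With probability at least $1-e^{-\delta}-48n^2N\alpha(a)$, every $\hat f$ satisfying (1) obeys*
$$\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\le C\Big[\inf_{f\in\mathcal F}\|f-f_0\|^2+\frac{a(K+\delta)}{n}+\theta_n\Big].$$

The mixing coefficient is multiplied by the number of cells, rather than by the much larger number $e^K$ of brackets. The proof conditions on a delayed past, as in Agarwal and Duchi (2013) and Abélès et al. (2025). Those papers assume a uniform bound on conditional expectations. Here the common partition allows such a bound to be derived from $\alpha$-mixing.

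One way to obtain a common partition is to round the covariates.

**Corollary 1 (Rounded covariates).** *Let $\mathcal F=\{f\circ\rho:f\in\mathcal F'\}$, where $\rho$ is measurable and takes at most $N$ values, and $\mathcal F'$ has pseudo-dimension at most $D\ge1$. Under Assumption 1 and Condition 1, with probability at least $1-2/n$, every $\hat f$ satisfying (1) obeys*
$$\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\le C\Big[\inf_{f\in\mathcal F}\|f-f_0\|^2+\tau\big(C\log(nN)\big)\frac{D\log(nN)}{n}+\theta_n\Big].$$

## 3 Fully connected deep neural networks

### 3.1 FCDNN architectures

Let $\mathcal N(L,H)$ be the class of fully connected ReLU networks on $\mathbb R^d$ with $L$ hidden layers of $H$ nodes and an affine output, truncated to $[-B,B]$. The $W\le CH^2L$ weights, including intercepts, are unrestricted. Throughout, $H,L\le n$. Let $\mathcal H^p$ be the unit ball of the Hölder space of order $p>0$ on $[0,1]^d$.

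Three known facts will be used.

- **(F1)** The pseudo-dimension of $\mathcal N(L,H)$ is at most $CH^2L^2\log n$ (Bartlett et al., 2019).
- **(F2)** There are $H_0\ge8$ and $L_0\ge4$, depending on $p$ and $d$, such that for $H\ge H_0$ and $L\ge L_0$, every $f_0\in\mathcal H^p$ is within uniform distance $C(HL)^{-2p/d}$ of $\mathcal N(L,H)$ on $[0,1]^d$ (Yang, 2024, Theorem 2.2).
- **(F3)** A continuous piecewise linear function on $[0,1]$ with at most $6k^2l$ breakpoints is computed by a ReLU network of width $6k+2$ and depth $2l$ (Daubechies et al., 2022; in this form, Yang, 2024, Lemma 4.2).

### 3.2 Nonasymptotic upper bounds for FCDNNs

**Proposition 1.** *For every distribution of the covariates, $\mathcal N(L,H)$ satisfies Condition 2 with*
$$\log N\le CL\log n\qquad\text{and}\qquad K\le CH^2L^2\log n,$$
*where $C$ depends only on $d$.*

Thus the complexity is governed by $HL$, while the resolution is governed by depth alone.

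**Theorem 2.** *Let $\mathcal F\subseteq\mathcal N(L,H)$, and suppose Assumption 1 and Condition 1 hold. With probability at least $1-2/n$, every $\hat f$ satisfying (1) obeys*
$$\|\hat f-f_0\|^2+\|\hat f-f_0\|_n^2\le C\Big[\inf_{f\in\mathcal F}\|f-f_0\|^2+\tau(CL\log n)\,\frac{H^2L^2\log n}{n}+\theta_n\Big].$$

Suppose $X_t\in[0,1]^d$, $f_0\in\mathcal H^p$, $\psi(j)=j^\gamma$, and $\theta_n\le1/n$. Take $\mathcal F=\mathcal N(L,H)$ with $H\geq H_0$, $L\geq L_0$, and $HL\asymp n^{d/(4p+2d)}$. By (F2), both errors are at most
$$C\,n^{-\frac{2p}{2p+d}}\,(L\log n)^{1/\gamma}\log n.\tag{2}$$
For $L\lesssim\log n$, this is Stone's rate up to logarithms, for every $\gamma\in(0,1]$ and each of the three losses above.

### 3.3 Nonasymptotic lower bounds for FCDNNs

The next result shows that the dependence on depth in (2) cannot be removed.

**Theorem 3.** *Let $\psi$ be as in Assumption 1, and consider least squares over $\mathcal N(L,H)$. There is $c>0$ such that the following holds for all large $n$, $H\ge8$, and $L\ge c^{-1}\log^3n$. Put*
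$$R_n=\tau\big(cL/\log^2n\big).$$
*In each case below there is a process satisfying Assumption 1, with $X_t\in[0,1]^d$, $|Y_t|\le1$, and $E[Y_t\mid X_t]=0$, for which the conclusion holds with probability at least $1-2/n$.*

*(i) Every $\hat f$ satisfying (1) obeys*
$$\|\hat f-f_0\|_n^2\ge c\min\Big\{1,\frac{H^2L\,R_n}{n}\Big\}-\theta_n,$$
*and some exact minimizer has $\|\hat f-f_0\|^2\ge c\min\{1,H^2LR_n/n\}$.*

*(ii) The process is strictly stationary, $X_t$ is uniform on $[0,1]^d$, the $Y_t$ are i.i.d. fair signs, $Y_t$ is independent of $X_t$, and every $\hat f$ satisfying (1) obeys*
$$\|\hat f-f_0\|_n^2\ge c\min\Big\{1,\frac{L\,R_n}{n\log^2n}\Big\}-\theta_n.$$

Part (i) says that each weight can fit the noise in about $R_n$ consecutive observations. With independent data, a weight can fit only about $L$ observations. When $\psi(j)=j^\gamma$, the number $R_n$ is $L^{1/\gamma}$ up to logarithms.

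For polynomial decay, $\psi(j)=\kappa\log(1+j)$, one has $R_n\ge n$ once $L\ge C_\kappa\log^3n$. The error is then bounded away from zero, however large $\kappa$ is. Under polynomial $\beta$-mixing, Brown (2024) obtains a polynomial rate for very deep networks.

**Remark 1 (The processes).** As is usual in worst-case lower bounds, the processes depend on $n$. The noise has mean zero given $X_t$, as in Brown's regression model, but it is not a martingale difference given the covariate and the whole past. The dependence is carried by the binary digits of one covariate.

### 3.4 FCDNNs for nonparametric regression

Let $\mathcal P_\gamma$ be the set of processes with
$$X_t\in[0,1]^d,\quad|Y_t|\le2,\quad E[Y_t\mid X_t]=f_0(X_t)\ \text{ for some }f_0\in\mathcal H^p,\quad\alpha(j)\le e^{-j^\gamma}.$$
Let $\mathcal R_n(\mathcal F)$ be the supremum of $E\|\hat f-f_0\|_n^2$ over $\mathcal P_\gamma$ and over least squares estimators satisfying (1) with $\theta_n=n^{-2}$. Define $\bar{\mathcal R}_n(\mathcal F)$ in the same way with the theoretical norm.

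**Theorem 4.** *Let $0<\gamma<1$, $H_0\le H_n\le n$, and $L_0\le L_n\le n$. Then*
$$\mathcal R_n\big(\mathcal N(L_n,H_n)\big)\le n^{-\frac{2p}{2p+d}+o(1)}$$
*if and only if*
$$H_n=n^{\frac{d}{4p+2d}+o(1)}\qquad\text{and}\qquad L_n=n^{o(1)}.$$
*The same equivalence holds for $\bar{\mathcal R}_n$.*

If $\alpha$ is replaced by $\beta$ in the definition of $\mathcal P_\gamma$, then Brown (2024, Theorem 1), with (F1) and (F2), gives the minimax exponent whenever $H_nL_n=n^{d/(4p+2d)+o(1)}$. The restriction on depth therefore comes from the change of mixing coefficient.

## 4 Fixed-width and convolutional deep neural networks

Let $d\ge2$, and let $\mathcal C(L)$ be the CDNN class of Brown (2024, Section 4.1) with depth $L$, output bound $B$, and a filter length in $\{2,\dots,d\}$. It alternates blocks of expansive convolutions with locally connected reduction layers. The following properties are established there (Proposition 1 and Appendix D).

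- $\mathcal C(L)\subseteq\mathcal N(L,H^*)$ for a width $H^*$ depending only on $d$.
- For large $L$, $\mathcal C(L)$ contains $\mathcal N(\lfloor cL\rfloor,2d+10)$, as functions on $[0,1]^d$. Any convolution layers left over in that construction can be given identity filters.
- $\mathcal C(L)$ approximates $\mathcal H^p$ uniformly at the rate $(L/\log L)^{-2p/d}$.

**Corollary 2.** *Let $0<\gamma<1$, and let $\mathcal F_L$ be either $\mathcal C(L)$ or $\mathcal N(L,H)$ with fixed $H\ge H_0$.*

*(i) The best choice of depth satisfies*
$$n^{-\frac{4p}{4p+d+d/\gamma}-o(1)}\le\min_{L\le n}\mathcal R_n(\mathcal F_L)\le n^{-\frac{4p}{4p+2d+d/\gamma}+o(1)}.$$

*(ii) If $L_n=n^{d/(4p+2d)+o(1)}$ and $\gamma<d/(4p+d)$, then $\liminf_n\mathcal R_n(\mathcal F_{L_n})>0$.*

*Both parts also hold for $\bar{\mathcal R}_n$. For $\mathcal R_n$, they remain true when $\mathcal P_\gamma$ is restricted to strictly stationary processes.*

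Both exponents in (i) are below $2p/(2p+d)$ and are asymptotic to $4p\gamma/d$ as $\gamma\to0$. The deep-and-wide exponent in (2) does not depend on $\gamma$.

**Remark 2 (A remedy).** Round each covariate down to a multiple of $n^{-1/\min\{p,1\}}$. This changes $f_0(X_t)$ by $O(1/n)$ and gives $\log N\asymp\log n$. By Corollary 1 and (F1), the networks in Corollary 2 with $L\asymp n^{d/(4p+2d)}$ then attain Stone's rate up to logarithms.

## 5 Summary and extensions

Under stretched-exponential $\alpha$-mixing, depth and width are not substitutes. Subpolynomial depth is necessary for least squares to attain the minimax exponent, and it is sufficient when the width is tuned correctly. This gives a statistical reason to prefer the deep-and-wide regime.

Two questions are not settled here. First, the bounds of Theorems 2 and 3(i) differ by a factor $L$, so the exact exponent at polynomial depth is unknown. Second, the stationary lower bound makes no use of growing width. The necessity part of Theorem 4 therefore relies on nonstationary data when both width and depth grow polynomially.

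## Appendix A Proofs for Section 2

**Lemma A.1.** *Let $\Phi$ be a finite set of measurable functions bounded by $1$ in absolute value. Let $\mathcal G$ be a finite family, each member of which is a sum of members of $\Phi$ with disjoint supports. For $a\in\mathbb N$, $0<\lambda\le1$, and $\delta>0$, with probability at least $1-e^{-\delta}-8n|\Phi|\alpha(a)$,*
$$|P_ng-\bar Pg|\le\lambda\bar Pg^2+\frac{a(\log(2|\mathcal G|)+\delta)}{\lambda n}+\frac1n\quad\text{for all }g\in\mathcal G.$$

*Proof.* Let $E_t$ denote expectation given $Z_1,\dots,Z_{t-a}$, with $E_t=E$ for $t\le a$. Ibragimov's (1962) inequality bounds the covariance of two variables in $[-1,1]$, measurable with respect to a past and a future at lag $a$, by $4\alpha(a)$. Apply it to $\phi(Z_t)$ and the sign of $(E_t-E)\phi(Z_t)$. This gives $E|(E_t-E)\phi(Z_t)|\le4\alpha(a)$ whenever $|\phi|\le1$. By Markov's inequality,
$$\sum_{t\le n}\sum_{\phi\in\Phi}\Big(|(E_t-E)\phi(Z_t)|+|(E_t-E)\phi^2(Z_t)|\Big)\le1\tag{3}$$
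outside an event of probability $8n|\Phi|\alpha(a)$.

For $g\in\mathcal G\cup-\mathcal G$, put
$$\xi_t=\lambda g(Z_t)-\lambda E_tg(Z_t)-\lambda^2E_tg^2(Z_t).$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $E_te^{\xi_t}\le1$. Successive conditioning gives $E\exp(\sum\xi_t)\le1$ when the sum runs over one residue class modulo $a$. By convexity, $E\exp(a^{-1}\sum_{t\le n}\xi_t)\le1$. Hence, outside an event of probability $e^{-\delta}$,
$$\sum_{t\le n}\xi_t\le a(\log(2|\mathcal G|)+\delta)$$
for all such $g$.

The supports are disjoint, so $g^2$ is the sum of the corresponding $\phi^2$. By (3), replacing $E_t$ by $E$ changes $\sum_t\xi_t$ by at most $\lambda$. Divide by $\lambda n$. ∎

*Proof of Theorem 1.* To each pair $(f^-,f^+)$ associate the three functions $g_{f^-}$, $(f^--f_0)^2$, and $f^+-f^-$. On a given cell, each of the three has at most $n+1$ possible restrictions. After division by a constant, Lemma A.1 applies with $|\mathcal G|\le3e^K$ and $|\Phi|\le3N(n+1)\le6nN$. Work on its event and put $\Delta=a(K+\delta)/n$.

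The bound for $f^+-f^-$ gives $P_n(f^+-f^-)\le C\Delta/\lambda$. If $f^-\le f\le f^+$, then pointwise
$$|g_f-g_{f^-}|+|(f-f_0)^2-(f^--f_0)^2|\le C(f^+-f^-),$$
$$g_{f^-}^2+(f^--f_0)^4\le C(f-f_0)^2+C(f^+-f^-).$$
The bounds for the other two functions therefore give, for all $f\in\mathcal F$,
$$|P_ng_f-\bar Pg_f|+\big|\|f-f_0\|_n^2-\|f-f_0\|^2\big|\le C\lambda\|f-f_0\|^2+C\Delta/\lambda.\tag{4}$$
Fix $\lambda$ with $C\lambda\le c_1/2$. By Condition 1, (1), and (4), for every $f\in\mathcal F$,
$$\tfrac{c_1}2\|\hat f-f_0\|^2\le P_ng_{\hat f}+C\Delta\le P_ng_f+\theta_n+C\Delta\le C\|f-f_0\|^2+\theta_n+C\Delta.$$
This bounds the theoretical error. Another use of (4) bounds the empirical error. ∎

*Proof of Corollary 1.* Take the level sets of $\rho$ as cells. On each cell, let $f^-$ be the largest $v\in\mathcal V$ with $f>v$, or $-B$ if there is none, and let $f^+=f^-+2B/n$. The pair is determined by at most $N(n+1)$ comparisons. By Sauer's lemma, there are at most $(N(n+1)+1)^D$ pairs. Apply Theorem 1 with $\delta=\log n$ and $a=\tau(\log(48n^3N))$. ∎

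## Appendix B Proofs for Subsection 3.2

Theorem 2 follows from Theorem 1 and Proposition 1 with $\delta=\log n$ and $a=\tau(\log(48n^3N))$. The two lemmas used to prove Proposition 1 are given after its proof.

The *cells* of a finite set of affine functions are the classes of points that give the same sign vector. A set of $k$ affine functions on $\mathbb R^d$ has at most $(2k+1)^d$ cells. The *tests* of a network are its $HL$ hidden pre-activations and the $n+1$ functions $o-v$, $v\in\mathcal V$, where $o$ is the untruncated output. Let $m_0=HL+n+1$.

### B.1 Proof of Proposition 1

**Step I: The partition.** Fix a network. Once the signs in earlier layers are frozen, the pre-activations of the next layer are affine in $x$. Hence at most $(2H+1)^{dL}$ hidden sign patterns occur. Freezing each pattern in turn gives at most $m_1=m_0(2H+1)^{dL}$ affine expressions for the tests. By induction on the layers, two points that give the same signs to all these expressions give the same signs to all tests.

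Apply Lemma B.1 to the average law of the covariates with $\epsilon=1/(nm_1)$. Add the $2d$ affine functions defining a closed cube of mass at least $1-1/n$. The resulting cells do not depend on the network, and their number $N$ satisfies $\log N\le CL\log n$. The closure of a cell inside the cube is a polytope whose vertices are themselves one-point cells.

Call a cell *regular* for a network if it lies in the cube and no test takes both a positive and a negative value at its vertices. By continuity, a cell in the cube is regular if every test has constant sign on it. The irregular cells therefore have total mass at most $m_1\epsilon+1/n=2/n$.

**Step II: The brackets.** On the closure of a regular cell, every test is affine and is either nonnegative or nonpositive. This follows by induction on the layers: an affine function that is weakly of one sign at the vertices is so on the polytope, and its ReLU is then affine there.

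On a regular cell, let $f^-$ be the largest $v\in\mathcal V$ such that $o\ge v$ at all vertices, or $-B$ if there is none. Let $f^+=\min\{f^-+2B/n,B\}$. If $f^-<B$, the test $o-f^+$ is negative at some vertex and hence nonpositive on the cell. So the truncated network lies between $f^-$ and $f^+$. On irregular cells, let $f^\pm=\pm B$. Then $\bar P(f^+-f^-)\le6B/n$.

**Step III: Counting.** The pair is determined by the signs of all tests at all vertices. There are at most $m_0N$ such signs. Lemma B.2 gives $K\le CWL\log n\le CH^2L^2\log n$. ∎

### B.2 Supporting results

The first lemma uses the random sampling argument of Clarkson (1987). Braverman et al. (2021) use a similar argument to construct containers for halfspaces.

**Lemma B.1.** *For every probability measure on $\mathbb R^d$ and $0<\epsilon\le1/2$, there is a set of at most $\epsilon^{-C}$ affine functions, with $C=C(d)$, whose cells have the following property. For every affine function, the cells on which its sign is not constant have total mass at most $\epsilon$.*

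*Proof.* Write $\bar x=(x,1)$. The wedges $\{x:v\cdot\bar x>0>v'\cdot\bar x\}$ form a class of VC dimension at most $C$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), some set $S$ of at most $C\epsilon^{-2}$ points meets every wedge of mass greater than $\epsilon/(d+1)^2$. Enlarge $S$ so that it affinely spans $\mathbb R^d$. Let $\mathcal A$ be the set of unit vectors orthogonal to $d$ linearly independent vectors $\bar x$, $x\in S$. Then $|\mathcal A|\le2|S|^d$. Take the functions $x\mapsto v\cdot\bar x$, $v\in\mathcal A$.

Given $w\ne0$, consider
$$\{v:\operatorname{sgn}(v\cdot\bar x)\in\{0,\operatorname{sgn}(w\cdot\bar x)\}\text{ for all }x\in S\}.$$
This is a pointed polyhedral cone containing $w$, and its extreme rays are spanned by members of $\mathcal A$. By Carathéodory's theorem, $w$ is a positive combination of at most $d+1$ of these members $v_i$.

No wedge formed by two of the $v_i$ meets $S$. The union of these wedges is therefore a union of cells of mass at most $\epsilon$. On any other cell, the $v_i\cdot\bar x$ have constant signs and no two are opposite, so the sign of $w\cdot\bar x$ is constant. ∎

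The second lemma combines the perturbation method of Warren (1968) and Karpinski and Macintyre (1997) with the layerwise count of Bartlett et al. (2019). It uses the following bound (Basu et al., 2005). The sets on which $k\ge W$ polynomials of degree at most $D$ in $W$ variables have a fixed sign vector have, in total, at most $(CDk/W)^W$ connected components.

**Lemma B.2.** *Let $g_1,\dots,g_m$ be values of tests at fixed input points, regarded as functions of the weights $\omega\in\mathbb R^W$. They have at most $(4m+1)^W\exp(CWL\log(2HL))$ sign vectors.*

*Proof.* Choose one $\omega$ for each sign vector. Choose $\delta_i>0$ so small that $2\delta_i$ is below every nonzero value of $|g_i|$ at these points. Call $i$ *active* at $\omega$ if $|g_i(\omega)|\in\{\delta_i,2\delta_i\}$. A locally Lipschitz image of $\mathbb R^W$ in $\mathbb R^{W+1}$ has measure zero. The $\delta_i$ can therefore be chosen so that at most $W$ indices are active at any point.

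For each sign vector $\chi$ that occurs, let
$$D_\chi=\{\omega:\chi_ig_i\ge2\delta_i\text{ if }\chi_i\ne0,\ \ |g_i|\le\delta_i\text{ if }\chi_i=0\}.$$
These sets are nonempty, closed, and disjoint. Take $\omega^*\in D_\chi$ with a largest active set $I$, and let
$$Z=\{\omega:g_i(\omega)=g_i(\omega^*)\text{ for all }i\in I\}.$$
By maximality, the constraints outside $I$ are strict throughout $D_\chi\cap Z$. This set is thus both open and closed in $Z$, so it contains a component of $Z$. There are at most $(4m+1)^W$ possible sets $Z$, and it remains to bound the number of components of each.

The equations defining $Z$ involve at most $W$ input points. Given the signs at those points in earlier layers, the next layer contributes at most $WH$ polynomials in $\omega$ of degree at most $L$. So there are at most $(CHL)^{WL}$ hidden sign patterns. The part of $Z$ with a given pattern is defined by the signs of at most $W(HL+1)$ polynomials of degree at most $L+1$. It has at most $(CHL^2)^W$ components. Multiplying these bounds proves the lemma. ∎

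## Appendix C Proof of Theorem 3

The proof rests on the following proposition, which is proved in Subsection C.3. A *window* is a set of $R$ consecutive times in $\{1,\dots,n\}$.

**Proposition C.1.** *There is a constant $C_1$ such that the following holds for large $n$. Let $R\le n$, and suppose $s=\lceil C_1(\psi(R)+\log n)\rceil\le n$. There are $b\le Cs\log^2n$ and a strictly stationary process $(U_t,\eta_t)\in\mathbb F_2^b\times\{0,1\}$ with $\alpha(j)\le e^{-\psi(j)}$. The $\eta_t$ are i.i.d. fair bits, and $U_t$ is uniform and independent of $\eta_t$. With probability at least $1-1/n$, every window $I$ has both of these properties:*

*(a) Some $\lambda\in\mathbb F_2^b$ satisfies $\lambda\cdot U_t=\eta_t$ for all $t\in I$.*

*(b) There are $\mu=\lfloor\log_2n\rfloor+1$ linear functionals whose common kernel contains every $U_t$ with $t\in I$ and $\eta_t=0$, and contains no $U_t$ with $t\le n$ and $\eta_t=1$.*

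Put $u=cL/\log^2n$, so that $u\ge\log n$, and let $R=\min\{n,\tau(u)\}$. For large $n$ we have $\tau(u)\ge2$, and so $\psi(R)\le2\psi(\tau(u)-1)<2u$. If $c$ is small, Proposition C.1 applies and gives $b\le L/10$. Work on its event, and let $I_k=\{(k-1)R+1,\dots,kR\}$.

The observations below are functions of $t$, $(U_t,\eta_t)$, and independent i.i.d. auxiliary variables. Conditioning on the auxiliary variables shows that the bound on $\alpha$ is preserved.

Both networks use bit extraction, as in Bartlett et al. (2019). The first binary digit of $z\in[0,1)$ equals
$$\big[\sigma(z-\tfrac12+\delta)-\sigma(z-\tfrac12)\big]/\delta$$
unless $z\in(\frac12-\delta,\frac12)$. One layer with three nodes therefore produces this digit and the shifted number $2z-\text{digit}$. On any finite set of inputs, all extractions are exact when $\delta$ is small enough. A nonnegative number is carried through a layer by one node, which also allows a network to be padded to depth $L$.

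### C.1 Proof of part (i)

Let
$$w=\min\big\{\lfloor n/R\rfloor,\ 3\lfloor(H-2)/6\rfloor^2\lfloor L/4\rfloor\big\},\qquad\xi_t=\sum_{j\le b}U_{tj}2^{-j}.$$
For $t\in I_k$ with $k\le w$, set $X_{t1}=(k-1+\xi_t)/(w+1)$ and $Y_t=1-2\eta_t$. For $t>wR$, set $X_{t1}=1$ and $Y_t=0$. All other covariates are zero. Then $E[Y_t\mid X_t]=0$.

Let $\lambda^{(k)}$ be given by (a) for $I_k$. Define $\varphi$ by
$$\varphi\Big(\frac{k-1+\xi}{w+1}\Big)=\frac12+\sum_{j\le b}\lambda^{(k)}_j2^{-1-j}+2^{-1-b}\xi,\qquad k\le w,\quad0\le\xi\le1-2^{-b},$$
by $\varphi=0$ on $[w/(w+1),1]$, and by linear interpolation elsewhere. It has at most $2w$ breakpoints. By (F3), it is computed with width at most $H$ and depth at most $L/2$.

At any possible value of $X_{t1}$, the binary digits of $\varphi$ are
$$1,\ \lambda^{(k)}_1,\dots,\lambda^{(k)}_b,\ U_{t1},\dots,U_{tb},$$
or are all zero. Use one layer to extract the first digit $\iota$, and $b$ layers to move the next $b$ digits into a second number. Starting from $\zeta=0$, repeat the following three layers $b$ times:

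1. Extract one digit from each of the two numbers.
2. Form their product $v=\sigma(\text{sum of the two digits}-1)$.
3. Replace $\zeta$ by $\sigma(\zeta-v)+\sigma(v-\zeta)$.

This takes width $8$ and depth $4b+1\le L/2$. At the end, $\zeta=\lambda^{(k)}\cdot U_t$ modulo $2$, or $\zeta=\iota=0$ if all digits were zero. Output $\iota-2\zeta$.

This network interpolates the sample, so it is an exact minimizer. Its absolute value is $1$ on the support of $X_t$ for $t\le wR$, and $0$ for later $t$. Its theoretical error is therefore $wR/n$. Any $\hat f$ satisfying (1) has $Q_n(\hat f)\le\theta_n$, and hence $\|\hat f\|_n^2\ge wR/(2n)-\theta_n$. Finally, $wR\gtrsim\min\{n,H^2LR_n\}$. ∎

### C.2 Proof of part (ii)

Let $Y_t=1-2\eta_t$. Let the first $b$ binary digits of $X_{t1}$ be $U_t$, and let its other digits and the other covariates be independent and uniform. Put $\nu=\lfloor\log_2b\rfloor+1$ and
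$$w=\min\big\{\lfloor n/R\rfloor,\ \lfloor L/(4\mu\nu)\rfloor\big\}.$$
Then $wR\gtrsim\min\{n,LR_n/\log^2n\}$, and $wR\ge8\log n$ if $c$ is small. By Hoeffding's inequality, with probability at least $1-1/n$, at least $wR/4$ of the times $t\le wR$ have $\eta_t=0$.

**Step I: A network that fits part of the noise.** Stack the functionals from (b) for $I_1,\dots,I_w$ into a $w\mu\times b$ matrix $\Lambda$ of zeros and ones. With $b$ layers of width $4$, extract the digits $U_{tj}$ and accumulate
$$\sum_{j\le b}U_{tj}\sum_{l\le w\mu}\Lambda_{lj}2^{-\nu l}=\sum_{l\le w\mu}2^{-\nu l}\sum_{j\le b}\Lambda_{lj}U_{tj}.$$
Each inner sum on the right is an integer below $2^\nu$. Digit number $\nu l$ of the total is therefore the value of the $l$th functional at $U_t$.

Extract all $w\mu\nu$ digits. For each window, add up its $\mu$ functional values, and use one further layer to add $\sigma(1-\text{that sum})$ to a counter. Output $1-\sigma(1-\text{counter})$. The width is $5$, and the depth is $b+w\mu\nu+w+1\le L$.

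On the sample, this network is the indicator that $U_t$ lies in one of the $w$ kernels. It equals $1$ only where $Y_t=1$, and it does so at least $wR/4$ times. Write $G(f)=P_n(2yf-f^2)=1-Q_n(f)$. Then
$$G^*:=\sup_{f\in\mathcal F}G(f)\ge\frac{wR}{4n}.$$

**Step II: Every approximate minimizer has large error.** Let $\tilde f\in\mathcal F$ be obtained from $\hat f$ by doubling the output before truncation. For $y=\pm1$,
$$2y\tilde f-\tilde f^2\ge2(2y\hat f-\hat f^2)-10\hat f^2.$$
Where $|\hat f|\le B/2$, this holds because $\tilde f=2\hat f$. Elsewhere, the left side is at least $-2B^2\ge-8\hat f^2$, while $2y\hat f-\hat f^2\le1\le\hat f^2$.

Averaging over the sample gives $G^*\ge2(G^*-\theta_n)-10\|\hat f\|_n^2$. Hence $\|\hat f\|_n^2\ge wR/(40n)-\theta_n$. ∎

### C.3 Proof of Proposition C.1

The process is a move-to-front chain on flags of subspaces. It is related to the $q$-analogue of the Tsetlin library (K. S. Brown, 2000). Writing such scans as products of Hecke operators follows Diaconis and Ram (2000).

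**Step I: The chain.** Let
$$J=\lceil\log_2(8R)\rceil,\qquad h=s+2sJ,$$
and let $q$ be the smallest power of two with $q\ge(24h^3)^2$. Identify $V=\mathbb F_q^h$ additively with $\mathbb F_2^b$, where $b=h\log_2q\le Cs\log^2n$.

A *flag* is a chain $0=F^0\subset F^1\subset\dots\subset F^h=V$ of $\mathbb F_q$-subspaces with $\dim F^i=i$. A *move of level $k$* draws an output $x$ uniformly from $F^k\setminus F^{k-1}$ and simultaneously replaces $F^i$ by $F^{i-1}+\langle x\rangle$ for $1\le i\le k$.

Start from a uniform flag and make moves with i.i.d. levels $\kappa$, where
$$P(\kappa\ge k)=2^{-(k-1)/(2s)},\qquad1\le k\le h.$$
In particular,
$$P(\kappa>h-s)\le\frac1{8R},\qquad P(\kappa=h)\ge\frac1{24R}.\tag{5}$$
Given the levels, the law of the chain is invariant under $GL(V)$. Thus every flag is uniform, the chain is stationary, and each output is uniform on $V\setminus\{0\}$.

Let $x_t$ be the output of move number $ts$, replaced by $0$ independently with probability $q^{-h}$. Then $x_t$ is uniform on $V$. Fix a nonzero $v_0\in V$, take independent i.i.d. fair bits $\eta_t$, and put
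$$U_t=x_t+\eta_tv_0.$$
This gives the stated marginal laws. For the mixing bound, it suffices to consider the outputs at multiples of $s$.

**Step II: Transition operators.** Work in $L^2$ of the uniform law on flags. For $1\le j<h$, let $T_j$ average a function over the $q$ flags that differ from the given one exactly in $F^j$. This is a self-adjoint contraction that fixes constants.

A move of level $k$ has transition operator $T_{k-1}\cdots T_1$. To see this, change $F^{k-1},\dots,F^1$ in turn to different subspaces $G^{k-1},\dots,G^1$, and set $G^k=F^k$. For $2\le i\le k$, the spaces $F^{i-1}$ and $G^{i-1}$ are distinct hyperplanes of $G^i$. By induction, $G^i=F^{i-1}+G^1$. So the $q^{k-1}$ equally likely outcomes correspond bijectively to the $q^{k-1}$ lines in $F^k$ that are not in $F^{k-1}$.

Now fix the levels of all moves from some time on. Call a move an *innovation* if its level exceeds the number $r$ of earlier innovations since that time. Almost surely there are exactly $h$ innovations. Let $k_1,\dots,k_h$ be their levels, and put $A_r=T_{k_r-1}\cdots T_r$, with empty products equal to the identity. For any event determined by the outputs of these moves,
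$$P(\text{event}\mid\text{initial flag, levels})=A_1\cdots A_h\,g\tag{6}$$
for some function $g$ from flags to $[0,1]$, which depends on the levels.

To prove (6), note by induction that after $r$ innovations, $F^r$ is the span $E^r$ of the outputs so far, and $F^1,\dots,F^r$ are determined by those outputs. There are two kinds of move.

- A move of level $k\le r$ draws its output from a set determined by the earlier outputs. It leaves $F^r,\dots,F^h$ unchanged.
- A move of level $k>r$ can be made in two stages. First choose $E^{r+1}$ by a move of level $k-r$ in $V/E^r$, which determines the new $F^{r+1},\dots,F^h$. Then draw the output uniformly from $E^{r+1}\setminus E^r$.

The auxiliary flag $(E^1,\dots,E^r,F^{r+1},\dots,F^h)$ thus changes only at innovations, with transition operators $A_1,\dots,A_h$. One can run it to its final value $(E^1,\dots,E^h)$ and then generate all outputs from that value alone. This proves (6).

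**Step III: A bound for products of the $T_j$.** Let $\mathsf E_i$ be conditional expectation given $F^1,\dots,F^i$, and let $\pi_i=\mathsf E_i-\mathsf E_{i-1}$. Then $\pi_h=0$, and $\pi_1+\dots+\pi_{h-1}$ is the projection onto mean-zero functions.

For $i\ne j$, the operator $T_j$ preserves the range of $\mathsf E_i$. Being self-adjoint, it commutes with $\mathsf E_i$. Hence $\pi_{i'}T_j\pi_i=0$ unless $i'=i$ or $\{i,i'\}=\{j,j+1\}$. Moreover,
$$\|\pi_jT_j\|=\|T_j\pi_j\|\le q^{-1/2}.\tag{7}$$
Indeed, let $g=\pi_jg$ and condition on $F^1,\dots,F^{j-1}$. Then $g$ is a mean-zero function of a line in $V/F^{j-1}$, and $T_jg$ averages it over $q$ distinct lines. By symmetry, a random pair of these is a uniform pair of distinct lines, so the two values of $g$ have nonpositive covariance. This gives $E(T_jg)^2\le Eg^2/q$.

Consider a product $T_{j_m}\cdots T_{j_1}$ with $m\le2h^2$. On mean-zero functions it expands as
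$$\sum\pi_{i_m}T_{j_m}\pi_{i_{m-1}}\cdots\pi_{i_1}T_{j_1}\pi_{i_0}.$$
The sum is over *paths* $(i_0,\dots,i_m)$ in $\{1,\dots,h-1\}$ such that, at each step $l$, either $i_l=i_{l-1}$ or $\{i_{l-1},i_l\}=\{j_l,j_l+1\}$.

Call step $l$ a *hit* if $j_l\in\{i_{l-1},i_l\}$. A path moves only at hits, and by at most one unit. There are at most $h(2m)^k$ paths with $k$ hits, and by (7) each contributes norm at most $q^{-k/2}$. Also $2mq^{-1/2}\le1/(6h)$. So if every path has at least $k_0\ge1$ hits, the norm of the product on mean-zero functions is at most
$$h\sum_{k\ge k_0}(6h)^{-k}\le3^{-k_0}.\tag{8}$$

**Step IV: Mixing.** Place the last observed past move at time $0$. For a future event, let $\varphi$ be its conditional probability given the flag at time $0$. By the Markov property, its covariance with any past event is at most $\|\varphi-E\varphi\|_{L^2}$ in absolute value. By convexity, this norm can be bounded with the later levels fixed and then averaged over those levels.

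Consider lag $1$. There are $s-1$ unobserved moves before move $s$. Label their levels $k_{2-s},\dots,k_0$, and put $A_r=T_{k_r-1}\cdots T_1$ for $r\le0$. Apply (6) to the moves from $s$ on. It remains to bound
$$A_{2-s}\cdots A_0A_1\cdots A_h$$
on mean-zero functions. This product has at most $2h^2$ factors $T_j$.

The $k_r$ are independent. For $r\ge1$, $k_r$ is the first level that is at least $r$ after the previous innovation, so it has the law of $\kappa$ given $\kappa\ge r$. Call $r$ *long* if $k_r\ge\min\{h,r+2s\}$. Each $r$ is long with probability at least $1/2$. By Hoeffding's inequality, outside an event of probability $he^{-s/8}$, each interval $(i-s,i]$ with $1\le i<h$ contains at least $s/4$ long indices.

In that case, every path has at least $s/4$ hits. Suppose instead that a path starting at $i$ has fewer. It meets the factors in the order $A_h,A_{h-1},\dots$, and it stays below $i+s$. When it reaches $A_r$ with $r\le i$, its position $y$ is at least $\max\{r,1\}$, because all earlier factors $T_j$ have $j\geq\max\{r,1\}$. If $r\in(i-s,i]$ is long, then also $y<k_r$, so $A_r$ contains $T_y$. The path either moves within $A_r$ before reaching $T_y$ or is hit by $T_y$. Each long index therefore supplies a hit, which is a contradiction.

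By (8), and since $\alpha$ is nonincreasing,
$$\alpha(j)\le he^{-s/8}+3^{-s/4}\le2he^{-s/8}\quad\text{for all }j\ge1.$$
For large $C_1$, this is at most $e^{-\psi(R)}$, which suffices for $j\le R$.

At lag $j>R$, there are $js-1$ intervening moves. A move of level $h$ contains every $T_i$, so it hits every path. By (8), it contracts mean-zero functions by the factor $1/3$. By (5), and for $C_1\ge72$,
$$\alpha(j)\le\Big(1-\frac1{36R}\Big)^{js-1}\le e^{-js/(72R)}\le e^{-j\psi(R)/R}\le e^{-\psi(j)}.$$

**Step V: Windows.** For a window $I$, let $S_I$ be the $\mathbb F_q$-span of $\{x_t:t\in I\}$. These outputs come from at most $Rs$ consecutive moves, and $\dim S_I$ is at most the number of innovations among them. Thus $\dim S_I\le h-s+D_I$, where $D_I$ counts those moves of level above $h-s$. By (5),
$$P(D_I>s/2)\le e^{-s/2}Ee^{D_I}\le e^{-s/2+(e-1)s/8}\le e^{-s/4}.$$

The law of $S_I+\langle x_t\rangle$ is $GL(V)$-invariant. Given that its dimension is at most $h-s/2+1$, it contains $v_0$ with probability at most $q^{1-s/2}$. Outside an event of probability
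$$ne^{-s/4}+n^2q^{1-s/2}\le1/n,$$
we therefore have $v_0\notin S_I+\langle x_t\rangle$ for all windows $I$ and all $t\le n$.

For (a), take an $\mathbb F_2$-linear functional that vanishes on $S_I$ and equals $1$ at $v_0$.

For (b), note that $U_t\in S_I$ if $t\in I$ and $\eta_t=0$, while $U_t\notin S_I$ if $t\le n$ and $\eta_t=1$. A uniformly chosen $\mathbb F_2$-linear functional vanishing on $S_I$ is nonzero at a given vector outside $S_I$ with probability $1/2$. Since $2^\mu>n$, some choice of $\mu$ such functionals excludes all these vectors from its kernel. ∎

## Appendix D Proofs for Subsection 3.4 and Section 4

**Lemma D.1.** *If $\mathcal F$ has pseudo-dimension at most $D$, where $1\le D\le cn$, then $\mathcal R_n(\mathcal F)$ and $\bar{\mathcal R}_n(\mathcal F)$ are at least $cD^{-2p/d}$, even for i.i.d. data.*

*Proof.* Take a regular grid of $m=k^d$ points in the cube, where $m\asymp D$ is a sufficiently large multiple of $D$. Disjoint smooth bumps give, for each $\chi\in\{\pm1\}^m$, a function $f_\chi\in\mathcal H^p$ equal to $ck^{-p}\chi_i$ at the $i$th point.

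By Sauer's lemma, $\mathcal F$ produces at most $(em/D)^D$ patterns of positive and nonpositive values on the grid. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. So some $\chi$ differs from every such pattern in more than $m/4$ places.

Let $X_t$ be i.i.d. uniform on the grid, and let $Y_t=f_\chi(X_t)$. Every $f\in\mathcal F$ has theoretical error at least $ck^{-2p}$. A given point is visited fewer than $n/(2m)$ times with probability at most $e^{-n/(8m)}\le1/16$. With probability at least $1/2$, at most $m/8$ points are visited so rarely. On that event, the empirical error is also at least $ck^{-2p}$. ∎

*Proof of Theorem 4.* Sufficiency follows from Theorem 2 and (F2). The exceptional event contributes at most $8B^2/n$ to either risk.

For necessity, both risks are at least
$$n^{-o(1)}\min\{1,H^2L^{1+1/\gamma}/n\}.\tag{9}$$
If $L\ge c^{-1}\log^3n$, this follows from Theorem 3(i). Otherwise $L^{1/\gamma}=n^{o(1)}$. In that case, take $X_t=(t/n,0,\dots,0)$. Let $Y_t$ be independent fair signs for $t\le w$ and zero afterwards, where $w\asymp\min\{n,H^2L\}$ is small enough for (F3) to give an interpolating network. Both errors of that network equal $w/n$, which proves (9).

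Suppose either risk is at most $n^{-2p/(2p+d)+o(1)}$. By (9),
$$H^2L^{1+1/\gamma}\le n^{d/(2p+d)+o(1)}.$$
In particular, Lemma D.1 applies with $D=CH^2L^2\log n$, and it gives
$$H^2L^2\ge n^{d/(2p+d)-o(1)}.$$
Dividing the two bounds shows that $L^{1/\gamma-1}\le n^{o(1)}$. Since $\gamma<1$, we have $L=n^{o(1)}$. The same two bounds then determine $H$. ∎

*Proof of Corollary 2.* The proof of Theorem 3 uses only that the class contains the constructed networks on $[0,1]^d$ and that its output layer can be doubled. It therefore applies to $\mathcal C(L)$, with changed constants. Theorem 2 and (F1) apply by inclusion.

For the upper bound in (i), both risks are at most $n^{o(1)}(L^{-4p/d}+L^{2+1/\gamma}/n)$ for $L\geq L_0$. Balance the two terms.

For the lower bound, Lemma D.1 gives a risk of at least $n^{-o(1)}$ if $L\le\log^4n$. Theorem 3 gives the same if $L^2\log^2n\ge n$. Between these ranges both results apply, and the risk is at least
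$$n^{-o(1)}\max\Big\{L^{-4p/d},\ \min\{1,L^{1+1/\gamma}/n\}\Big\}\ge n^{-\frac{4p}{4p+d+d/\gamma}-o(1)}.$$

In (ii), the condition on $\gamma$ is equivalent to $(1+1/\gamma)d/(4p+2d)>1$. The minima in Theorem 3 then equal $1$ for large $n$.

For $\mathcal R_n$, these arguments need only Theorem 3(ii) and Lemma D.1, and both use strictly stationary processes. ∎
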